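# The Exact Trade-off between Feature Communication and Label Privacy in Reward Estimation with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowdhury and Zhou (2023) estimate a linear Bradley-Terry-Luce reward from labels privatized by Randomized Response. Their error carries a factor $\frac{e^\varepsilon+1}{e^\varepsilon-1}$, which they attribute to working without a trusted party. We determine how much of this cost a trusted curator can remove when it holds all the labels but must be told the features by the learner.

We consider $n$ comparisons with standard Gaussian features in $\mathbb R^d$, and interactive protocols with an $\varepsilon$-label-private transcript in which the learner sends $\rho nd$ bits. Let $d\to\infty$ and $n/d\to\infty$, with $\varepsilon$, $\rho$ and the norm of the reward parameter fixed. We prove that the minimax squared error is $(1+o(1))\,d/(nJ)$, where $J$ is given by an explicit reverse water-filling formula. As the norm tends to zero, the efficiency relative to non-private estimation becomes
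$$1-4^{-\rho}\operatorname{sech}^2(\varepsilon/2).$$
In this regime, $o(nd)$ bits give no gain over Randomized Response, and privacy becomes free exactly when the number of bits per feature entry diverges. Three messages attain the optimum. We also find the exact error when the learner must send all its bits first, and it can be larger by a factor proportional to the parameter norm.

## 1. Introduction

Reward models for aligning language models are fitted to human comparisons between pairs of responses. The prompts and responses are usually not sensitive, but a labeler's choice can be. Chowdhury and Zhou (2023) therefore studied reward estimation under label differential privacy (DP). They privatize each label by Randomized Response (RR) (Warner, 1965), and their best error bound is multiplied by $\frac{e^\varepsilon+1}{e^\varepsilon-1}$. They explain this factor as the price of supporting the local trust model, and they ask for an additive cost in the central model. Chowdhury et al. (2024) later proved a multiplicative lower bound in the local model and analyzed objective perturbation in the central model.

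The two approaches differ in more than trust. RR never looks at the features, whereas objective perturbation needs features and labels in the same place. This matters for reward models, whose features are the last-layer activations of a pre-trained network. An annotation service may be trusted with all the labels and still have no access to that network. The features then form an $n\times d$ matrix that only the learner holds. Ghazi et al. (2023) introduced the extreme case, in which the label holder learns nothing about the features, as *feature-oblivious* label DP. We ask how far the error of RR can be improved for each amount of communication about the features.

**Our contributions.** We answer this question, including the leading constant, for Gaussian features when $d\to\infty$ and $n/d\to\infty$.

- We prove a finite-sample lower bound for every $(\varepsilon,\delta)$-label-private protocol in which the learner sends $b$ bits (Theorem 3.1). The number of rounds and the length of the curator's messages are unrestricted.
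- We match it asymptotically with a three-message protocol that satisfies pure DP (Theorem 4.2). The curator first releases RR labels. The learner then spends its bits on the comparisons whose true labels remain most uncertain.
- We determine the exact error of protocols in which the learner speaks before hearing from the curator (Theorems 3.2 and 4.2). It is strictly larger whenever the reward parameter and the bit rate are nonzero.

The lower bounds concern information-theoretic privacy. They do not apply to protocols whose privacy rests on cryptographic assumptions.

## 2. Preliminaries

Comparison $i$ has a differential feature $x_i=\phi(s_i,a_i^1)-\phi(s_i,a_i^0)$ and a label $y_i\in\{0,1\}$. The pairs $(x_i,y_i)$ are independent and follow the linear Bradley-Terry-Luce model
$$\mathbb P_\theta[y_i=1\mid x_i]=\sigma(x_i^\top\theta),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
We write $X=(x_i)_{i\le n}$, $y=(y_i)_{i\le n}$, $v(p)=p(1-p)$ and $\tau=\tanh(\varepsilon/2)=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. A superscript $+$ denotes the positive part.

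**Assumption 2.1** (Gaussian design)**.** The features satisfy $x_i\sim N(0,I_d)$ with $d\ge3$, and $\|\theta\|\le B$.

The usual constraint $\langle\mathbf 1,\theta\rangle=0$ is covered by identifying that hyperplane with $\mathbb R^d$.

**Protocols.** The *learner* holds $X$ and the *curator* holds $y$. The transcript $\Pi$ begins with public random coins and grows for a finite, arbitrary number of steps. The transcript so far determines who speaks next. The learner appends one bit, drawn from a law that depends on $X$ and the transcript. The curator appends a message in any standard Borel space, drawn from a law that depends on $y$ and the transcript. The estimate $\widehat\theta$ is a possibly randomized function of $(X,\Pi)$.

**Definition 2.2** (Label-private protocol)**.** An $(\varepsilon,\delta,b)$-*protocol* satisfies two conditions.

1. For every $X$, all $y,y'$ that differ in one label, and every event $E$,
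$$\mathbb P[\Pi\in E\mid X,y]\le e^\varepsilon\,\mathbb P[\Pi\in E\mid X,y']+\delta.$$
2. For every $\|\theta\|\le B$, the learner sends at most $b$ bits in expectation.

The protocol is *non-adaptive* if all the learner's bits precede the curator's first message.

RR reports $\tilde y_i\in\{-1,1\}$, equal to $2y_i-1$ with probability $\sigma(\varepsilon)$. Both estimators of Chowdhury and Zhou (2023) are $(\varepsilon,0,0)$-protocols.

**Performance measure.** We study $\mathbb E_\theta\|\widehat\theta-\theta\|^2$. The answer is expressed through a single comparison. For $r\ge0$, draw a reward gap $Z\sim N(0,r^2)$, a label with mean $\sigma(Z)$, and its RR report $\tilde Y$. The posterior mean of the label is $\sigma(Z+\varepsilon\tilde Y)$, and its posterior variance is
$$V=\sigma'(Z+\varepsilon\tilde Y).$$
For $\rho>0$, define the water level $\lambda=\lambda(r,\varepsilon,\rho)>0$ by
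$$\mathbb E\log_4^+(V/\lambda)=\rho. \tag{1}$$
For $\rho=0$, set $\lambda=1/4$. Let $J_\infty(r)=\mathbb E\sigma'(Z)$, which is the non-private Fisher information in each direction orthogonal to $\theta$ when $\|\theta\|=r$. Define
$$J(r,\varepsilon,\rho)=J_\infty(r)-\mathbb E\min(V,\lambda),\qquad J_{\rm na}(r,\varepsilon,\rho)=J_\infty(r)-4^{-\rho}\,\mathbb EV. \tag{2}$$
At $r=0$ we have $V=(1-\tau^2)/4$, so both equal $\frac14\big(1-4^{-\rho}(1-\tau^2)\big)$.

**Lemma 2.3** (Properties of the constants)**.**

1. *$J$ and $J_{\rm na}$ are continuous on $[0,\infty)^3$, and positive when $\varepsilon>0$.*
2. *$J_{\rm na}\le J<J_\infty$, and the first inequality is strict if $r,\rho>0$. Both constants tend to $J_\infty$ as $\rho\to\infty$.*
3. *$J\le\tau^2J_\infty+\rho/2$.*
4. *For each $r>0$ there are $\varepsilon,\rho>0$ with $J\ge(r/2)J_{\rm na}$.*

The proof is in Appendix D.

## 3. Lower Bounds on the Estimation Error

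Our first result holds for all protocols and all sample sizes.

**Theorem 3.1** (Interactive protocols)**.** *Under Assumption 2.1, for $\varepsilon>0$ and $0<r\le B$, every $(\varepsilon,\delta,b)$-protocol satisfies*
$$\sup_{\|\theta\|=r}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ \ge\ \frac{d-1}{n\Big[J\big(r,\varepsilon,\frac b{n(d-1)}\big)+3\delta\Big]+\frac{2(d-1)}{r^2}}.$$

The proof is in Appendix A. The Fisher information that a protocol loses equals the learner's remaining uncertainty about $\sum_i x_iy_i$. We bound this uncertainty from below by a sum over comparisons, in which each term is the product of a label variance and a feature variance. Privacy keeps the first factor large, and the bit budget keeps the second large. The two parties can correlate these factors through interaction, and (1) describes the best they can do.

A learner who speaks first cannot exploit this correlation.

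**Theorem 3.2** (Non-adaptive protocols)**.** *Under the hypotheses of Theorem 3.1, every non-adaptive $(\varepsilon,\delta,b)$-protocol satisfies*
$$\sup_{\|\theta\|=r}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ \ge\ \frac{d-2}{n\Big[J_{\rm na}\big(r,\varepsilon,\frac b{nd}\big)+2\delta+\frac{C(1+r)}{\sqrt d}\Big]+\frac{2d}{r^2}},$$
*where $C$ is an absolute constant.*

The proof is in Appendix B.

**Cost of privacy.** Theorem 3.1, Lemma 2.3 and $J_\infty\le1/4$ give
$$\sup_{\|\theta\|\le B}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ \ge\ \frac{4(d-1)}{n\big(\frac{e^\varepsilon-1}{e^\varepsilon+1}\big)^2+12n\delta+\frac{2b}{d-1}+\frac{8(d-1)}{B^2}}.$$
Suppose $n\tau^2\gg d/B^2$ and $\delta\ll\tau^2$. Then the factor $\frac{e^\varepsilon+1}{e^\varepsilon-1}$ in the root mean squared error persists with a trusted curator, unless the learner sends $\Omega(\tau^2nd)$ bits. In particular, sending a model, or a predicted score for every comparison, does not help at bounded precision and large $d$.

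**Bounded features.** Chowdhury and Zhou (2023) assume $\|x_i\|\le2L$. Conditioning each Gaussian feature on $\|x_i\|\le\sqrt d+\sqrt{8\ln n}$ changes the law of the data by at most $n^{-3}$ in total variation. A protocol for this bounded design extends to Gaussian features if the learner replaces longer vectors by zero, and its estimate may be projected onto the ball. For protocols that always send at most $b$ bits, both theorems therefore hold for the bounded design after subtracting $4B^2n^{-3}$.

## 4. Private Estimation with Quantized Features

Algorithm 1 attains these bounds asymptotically. It splits each feature into a quantized part $\hat x_i$ and a residual $x_i-\hat x_i$. The curator correlates the quantized parts with the true labels, which needs very little privacy budget. The learner correlates the residuals with the RR labels.

Fix a small $\eta>0$, and put $\varepsilon'=\varepsilon-\eta$, $\rho'=(\rho-\eta)^+$ and $m=\lceil\eta n\rceil$.

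**Quantizer.** For a rate $R>0$, take a codebook $\mathcal C_R$ of $2^{\lfloor Rd\rfloor}$ unit vectors. Put $\beta_R=\mathbb E\max_{c\in\mathcal C_R}\langle c,u\rangle$ for a uniform unit vector $u$, and $a_R=\beta_R^2$. For large $d$, the codebook can be chosen so that
$$a_R\ge1-4^{-R}-\eta \tag{3}$$
(Appendix C, Step 1). Using independent public Haar orthogonal matrices $O_i$, define
$$\hat x_i^{(R)}=\beta_R\sqrt d\;O_i^\top\operatorname*{argmax}_{c\in\mathcal C_R}\langle c,O_ix_i\rangle .$$
At rate zero, set $\hat x_i^{(0)}=0$ and $a_0=0$.

**Algorithm 1: Randomized Response with quantized correction**

1. The curator sends the $\varepsilon'$-RR reports $\tilde y_1,\dots,\tilde y_n$.
2. With $\Phi(\theta)=\mathbb E_\theta[\tilde y_1x_1]$, the learner computes a pilot estimate
$$\vartheta\in\operatorname*{argmin}_{\|\theta\|\le B}\Big\|\Phi(\theta)-\frac1m\sum_{i\le m}\tilde y_ix_i\Big\|.$$
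3. For each $i>m$, the learner sets $p_i=\sigma(x_i^\top\vartheta+\varepsilon'\tilde y_i)$. It obtains $R_i$ by rounding $\log_4^+\big(v(p_i)/\lambda(\|\vartheta\|,\varepsilon',\rho')\big)$ down to a multiple of $\eta$. It sends $R_i$ and the codeword index of $\hat x_i=\hat x_i^{(R_i)}$.
4. Let $\mathcal K=\operatorname{conv}\{\pm\hat x_i:i>m\}$. The curator sends $T=\sum_{i>m}\hat x_iy_i+\xi$, where $\xi$ has density proportional to $e^{-\eta\|\xi\|_{\mathcal K}}$ on the span of $\mathcal K$.
5. The learner outputs
$$\widehat\theta=\vartheta+\frac{H^{-1}}{n-m}\Big(T+\sum_{i>m}\big[(x_i-\hat x_i)p_i-x_i\sigma(x_i^\top\vartheta)\big]\Big).$$

In the last step,
$$H=\mathbb E_\vartheta\Big[\big(a_Rv(p)+(p-\sigma(x^\top\vartheta))^2\big)xx^\top\Big],$$
where $(x,p,R)$ belong to a fresh comparison drawn with parameter $\vartheta$ and processed as in step 3.

If $\rho=0$, nothing is sent in steps 3 and 4, and $T=0$. The algorithm is then one Fisher scoring step on the RR likelihood of Chowdhury and Zhou (2023). The *non-adaptive version* uses $R_i=\rho$ for all $i>m$ and sends only the codeword indices. The learner can then speak first, and the curator sends its two messages together.

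**Lemma 4.1** (Privacy)**.** *For $0<\eta<\varepsilon$, the transcript of either version is $\varepsilon$-label DP.*

*Proof.* Step 1 is $\varepsilon'$-DP. Step 4 is the $K$-norm mechanism of Hardt and Talwar (2010). For any fixed earlier messages, changing one label shifts the sum by a vector of $\mathcal K$-norm at most one, so this step is $\eta$-DP. Adaptive composition gives the claim. □

**Theorem 4.2** (Error of estimation)**.** *Fix $\varepsilon,B,\alpha>0$ and $\rho\ge0$. Under Assumption 2.1 there is an $\eta>0$ such that, whenever $d$ and $n/d$ are sufficiently large, Algorithm 1 is an $(\varepsilon,0,\rho nd)$-protocol and*
$$\mathbb E_\theta\|\widehat\theta-\theta\|^2\le(1+\alpha)\frac d{n\,J(\|\theta\|,\varepsilon,\rho)}\qquad\text{for all }\|\theta\|\le B.$$
*The same holds for the non-adaptive version with $J_{\rm na}$ in place of $J$.*

The proof is in Appendix C. The algorithm does not need to know $\|\theta\|$. Combining the three theorems with the continuity in Lemma 2.3 gives our main result.

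**Corollary 4.3** (Exact trade-off)**.** *Under Assumption 2.1, fix $\varepsilon>0$, $\rho\ge0$ and $0<r\le B$. Let $d\to\infty$, $n/d\to\infty$ and $\delta\to0$, with $\delta=0$ allowed. Then*
$$\inf_{(\varepsilon,\delta,\rho nd)\text{-protocols}}\ \sup_{\|\theta\|=r}\mathbb E_\theta\|\widehat\theta-\theta\|^2=(1+o(1))\frac d{n\,J(r,\varepsilon,\rho)}.$$
*For the supremum over $\|\theta\|\le B$, replace $J$ by its minimum over $r\in[0,B]$. For non-adaptive protocols, replace $J$ by $J_{\rm na}$.*

**Cost of privacy.** In this regime the non-private minimax error on the sphere is $(1+o(1))d/(nJ_\infty)$. The lower bound is Lemma A.1, and the upper bound follows by taking $\rho$ large. Privacy thus multiplies the squared error by $J_\infty/J$. With $o(nd)$ bits, this factor is the same as for RR alone. It exceeds one at every finite rate, so the cost of privacy is of lower order if and only if $b/(nd)\to\infty$.

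A small rate nevertheless removes most of the cost. For $\varepsilon=1/2$ and $r\to0$, the factor is about $16.7$ with no communication and about $1.31$ with one bit per feature entry.

**Value of interaction.** By Lemma 2.3, hearing the RR labels first helps strictly whenever $r,\rho>0$. For suitable $\varepsilon$ and $\rho$, it reduces the error by a factor of at least $r/2$. Messages beyond the third give no further asymptotic gain.

**Comparison with Chowdhury et al. (2024) and Weng et al. (2026).** The first paper treats the local and central models separately. Its local upper and lower bounds differ by a factor exponential in $LB$, and its local lower bound assumes that each label is randomized separately. The second paper shows that the RR likelihood gives near-optimal rates for every $\varepsilon$. Both allow more general features than we do. For Gaussian features, Corollary 4.3 gives the leading constant at every fixed signal strength, allows joint randomization of the labels, and covers all communication rates between the two models.

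**Comparison with two-party privacy.** McGregor et al. (2010) proved lower bounds for two-party DP by observing that the inputs remain independent, and each bit remains unpredictable, given the transcript. We use both observations. Lemma A.3 is a form of the extremality of RR for one bit (Kairouz et al., 2015). Chakraborty et al. (2025) and Auddy et al. (2026) obtain minimax rates for correlation and linear regression from vertically split data, with privacy constraints at both servers. In our problem one party is limited by privacy and the other by communication, and (2) shows exactly how the two limits combine.

**Comparison with Hadar et al. (2019).** They find the exact global minimax constant for interactively estimating a scalar correlation, with unlimited samples and no privacy. Their information bound is linear in the information exchanged, and their local constants do not match at nonzero correlation. Here the information saturates because the sample is finite, and the bounds match at every signal strength.

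Our proofs also use reverse water-filling (Cover and Thomas, 2006) and a spherical form of the van Trees inequality (Gill and Levit, 1995). Conditioning on one party's past and the other's future is a standard device in information complexity (Barak et al., 2010). The bound on the noise in step 4 adapts the argument of Klartag and Kozma (2009) for random polytopes.

## 5. Conclusion

For Gaussian features, we determined the exact asymptotic error of label-private reward estimation as a function of how much the label holder is told about the features. A trusted curator improves on RR only after receiving a number of bits proportional to the size of the feature matrix. Natural next questions are the corresponding curves for anisotropic features, for $n$ proportional to $d$, and for $K$-wise comparisons.

## A. Derivation of the lower bound for interactive protocols

Put $k=d-1$. Relative to its law at $\theta=0$, the pair $(X,\Pi)$ has density
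$$L_\theta=\mathbb E_0\Big[\prod_i2\sigma\big((2y_i-1)x_i^\top\theta\big)\,\Big|\,X,\Pi\Big].$$
This is a finite mixture of smooth positive functions of $\theta$. It satisfies $L_\theta\le2^n$ and $\|\nabla L_\theta\|\le2^n\sum_i\|x_i\|$, which justifies the exchanges of integrals below. Differentiation gives
$$\nabla\ln L_\theta=\mathbb E_\theta\Big[\sum_ix_i\big(y_i-\sigma(x_i^\top\theta)\big)\,\Big|\,X,\Pi\Big]. \tag{4}$$
Let $S_\theta$ be the projection of this score onto $\theta^\perp$.

**Lemma A.1.** *Let $\theta$ be uniform on the sphere of radius $r$, and let $\mathcal I=\mathbb E\|S_\theta\|^2$. Every estimator satisfies*
$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{k^2}{\mathcal I+2k^2/r^2}.$$

*Proof.* It suffices to consider the posterior mean $\widehat\theta$. If $\mathcal R$ is its Bayes risk, then $\mathbb E\langle\widehat\theta,\theta\rangle=r^2-\mathcal R$.

Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-k/r^2$. Hence, for a fixed vector $a$ and the tangential gradient $\nabla_{\rm t}$,
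$$\int\langle a,\nabla_{\rm t}L_\theta\rangle\,d\theta=\frac k{r^2}\int\langle a,\theta\rangle L_\theta\,d\theta .$$
Take $a=\widehat\theta$, integrate over the data, and use $\langle\theta,S_\theta\rangle=0$. This gives
$$k(1-\mathcal R/r^2)=\mathbb E\langle\widehat\theta-\theta,S_\theta\rangle\le\sqrt{\mathcal R\,\mathcal I}.$$
The left side is nonnegative. Squaring yields $k^2(1-2\mathcal R/r^2)\le\mathcal R\,\mathcal I$, which rearranges to the claim. □

**Lemma A.2.** *Let $g=(g_1,\dots,g_n)$ be square-integrable random vectors, conditionally independent of $y\in\{0,1\}^n$ given a $\sigma$-field $\mathcal F$. Put*
$$A=\sum_ig_iy_i,\qquad p_i=\mathbb P[y_i=1\mid\mathcal F,y_{<i}],\qquad c_i=\mathbb E[g_i\mid\mathcal F,g_{>i}].$$
*Then*
$$\mathbb E\big\|A-\mathbb E[A\mid g,\mathcal F]\big\|^2\ge\sum_i\mathbb E\big[v(p_i)\|g_i-c_i\|^2\big].$$

*Proof.* The martingale $\mathbb E[A\mid g,\mathcal F,y_{\le i}]=\sum_lg_l\,\mathbb E[y_l\mid\mathcal F,y_{\le i}]$ runs from $\mathbb E[A\mid g,\mathcal F]$ to $A$. Since $y_i$ is binary, its $i$-th increment is
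$$(y_i-p_i)\Big(g_i+\sum_{l>i}\gamma_{il}g_l\Big),$$
where $\gamma_{il}\in[-1,1]$ is determined by $(\mathcal F,y_{<i})$. The second moment of this increment is $\mathbb E\big[v(p_i)\|g_i+\sum_{l>i}\gamma_{il}g_l\|^2\big]$.

Condition on $(\mathcal F,y_{<i},g_{>i})$. Then $p_i$ and the sum over $l>i$ are fixed, and $g_i$ has mean $c_i$. The second moment is therefore at least $\mathbb E[v(p_i)\|g_i-c_i\|^2]$. Summing over the orthogonal increments proves the lemma. □

**Lemma A.3.** *Let a bit have prior mean $q=\sigma(z)$. Let an observation have conditional laws $\mu_0,\mu_1$ that satisfy the $(\varepsilon,\delta)$-DP inequalities in both directions. Let $p$ be the posterior mean and $p_\pm=\sigma(z\pm\varepsilon)$. Then $\mathbb E\operatorname{dist}(p,[p_-,p_+])\le\delta$.*

*Proof.* Since $(1-q)p_+=e^\varepsilon q(1-p_+)$, Bayes' rule gives
$$\mathbb E(p-p_+)^+=q(1-p_+)\int(d\mu_1-e^\varepsilon d\mu_0)^+\le q\delta .$$
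By symmetry, $\mathbb E(p_--p)^+\le(1-q)\delta$. □

We now prove Theorem 3.1. Fix $\theta$ with $\|\theta\|=r$. Let $\rho=b/(nk)$, and let $\lambda$ be the corresponding water level.

**Step 1: Lost information.** Let $z_i=x_i^\top\theta$, and let $g_i$ be the projection of $x_i$ onto $\theta^\perp\cong\mathbb R^k$. The $g_i$ are independent standard Gaussians, independent of $(z,y)$.

Given $z$, the inputs $g$ and $y$ are independent. Each message multiplies their joint conditional density by a function of only one of them. They therefore remain independent given $(z,\Pi)$.

The vector $U=\sum_ig_i(y_i-\sigma(z_i))$ satisfies $\mathbb E\|U\|^2=nkJ_\infty$, and $S_\theta=\mathbb E[U\mid X,\Pi]$ by (4). Apply Lemma A.2 with $\mathcal F$ generated by $(z,\Pi)$. It gives
$$nkJ_\infty-\mathbb E\|S_\theta\|^2=\mathbb E\|U-S_\theta\|^2\ge\sum_i\mathbb E[v(p_i)w_i]. \tag{5}$$
Here $w_i$ is the trace of the covariance of $\nu_i$, the conditional law of $g_i$ given $(z,\Pi,g_{>i})$. Conditioning also on $y_{<i}$ does not change $\nu_i$.

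**Step 2: The communication constraint.** Let $I_i=\mathrm{KL}(\nu_i\,\|\,N(0,I_k))$ and $s_i=\int\|g\|^2\,d\nu_i\ge w_i$. By the chain rule,
$$\sum_i\mathbb EI_i=I(g;\Pi\mid z)\le I(g;\Pi\mid z,y)\le b\ln2. \tag{6}$$
The first inequality uses the independence of $g$ and $y$ given $z$. For the second, expand over the steps of the protocol. The public coins and the curator's messages contribute zero, and each bit of the learner contributes at most $\ln2$.

The maximum entropy bound $h(\nu_i)\le\frac k2\ln(2\pi ew_i/k)$ gives
$$2I_i\ge s_i-k-k\ln(w_i/k).$$
Let $u>0$ and $\ell=\min(u,\lambda)$. Since $I_i\ge0$,
$$uw_i+2\lambda I_i\ge uw_i+\ell\big(s_i-k-k\ln(w_i/k)\big).$$
As a function of $w_i$, the right side is smallest at $w_i=k\ell/u$. Hence
$$uw_i+2\lambda I_i\ge k\lambda\ln^+(u/\lambda)+s_i\min(u,\lambda). \tag{7}$$

**Step 3: The privacy constraint.** Put $p_{i,\pm}=\sigma(z_i\pm\varepsilon)$. Let $\bar p_i$ be the point of $[p_{i,-},p_{i,+}]$ nearest to $p_i$, and let $t_i=|p_i-\bar p_i|$.

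By conditional independence, $p_i=\mathbb P[y_i=1\mid X,\Pi,y_{<i}]$. Given $(X,y_{<i})$, the laws of $\Pi$ under $y_i=0$ and $y_i=1$ are mixtures over $y_{>i}$ with the same weights. They therefore satisfy the DP inequalities. The tower rule and Lemma A.3 give
$$\mathbb E[p_i\mid X]=\sigma(z_i),\qquad \mathbb E[t_i\mid X]\le\delta. \tag{8}$$

Let $F_i$ and $G_i$ be the affine functions of $p$ that agree at $p_{i,\pm}$ with $\lambda\ln^+(v(p)/\lambda)$ and $\min(v(p),\lambda)$, respectively. The latter two functions are 1-Lipschitz, so $F_i$ and $G_i$ are too.

Write $\bar p_i$ as a convex combination of $p_{i,\pm}$, and average (7) at $u=v(p_{i,\pm})$ with the same weights. Since $v$ is concave,
$$v(\bar p_i)w_i+2\lambda I_i\ge kF_i(\bar p_i)+s_iG_i(\bar p_i).$$
Replacing $\bar p_i$ by $p_i$ and using $w_i\le s_i$ gives
$$v(p_i)w_i+2\lambda I_i\ge kF_i(p_i)+s_iG_i(p_i)-(k+2s_i)t_i. \tag{9}$$

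**Step 4: Taking expectations.** In the expectation of the right side of (9), we may replace $s_i$ by $\|g_i\|^2$, because its coefficients are functions of $(z,\Pi,y_{<i})$. Now condition on $X$ and use (8). Since $F_i,G_i$ are affine and $g_i$ is independent of $z_i$, the expectation is at least
$$k\,\mathbb EF_i(\sigma(z_i))+k\,\mathbb EG_i(\sigma(z_i))-3k\delta .$$
The posterior mean under RR takes the two values $p_{i,\pm}$ and averages to $\sigma(z_i)$. Therefore
$$\mathbb EF_i(\sigma(z_i))=\lambda\,\mathbb E\ln^+(V/\lambda)=\lambda\rho\ln4,\qquad \mathbb EG_i(\sigma(z_i))=\mathbb E\min(V,\lambda).$$
Sum (9) over $i$ and apply (6). The terms $2\lambda b\ln2$ and $nk\lambda\rho\ln4$ cancel, leaving
$$\sum_i\mathbb E[v(p_i)w_i]\ge nk\big(\mathbb E\min(V,\lambda)-3\delta\big).$$
By (5), $\mathbb E\|S_\theta\|^2\le nk(J+3\delta)$ for every $\theta$ on the sphere. Lemma A.1 proves Theorem 3.1. □

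## B. Derivation of the lower bound for non-adaptive protocols

Let $M$ be the part of the transcript before the curator speaks. The law of $(X,M)$ does not depend on $\theta$. We bound the distortion of each feature from below by a function of $(X,M)$ alone, and then average over $\theta$. Put $Q=\lceil\sqrt d\rceil$, and fix $\theta$ with $\|\theta\|=r$ until Step 4.

**Step 1: Lost information.** Round each $\sigma(x_i^\top\theta)$ independently and without bias to a neighboring multiple $W_i$ of $1/Q$. Then draw $y_i$ with mean $W_i$. This leaves the law of $(X,y)$ unchanged.

Given $W$, the labels are independent of each other and of $(X,M)$. Given $(M,W)$, the pair $(y,\Pi)$ is independent of $X$.

Let $U=\sum_ix_i(y_i-\sigma(x_i^\top\theta))$, so that $\mathbb E\|U\|^2\le n(dJ_\infty+1)$. Conditioning on $W$ in addition to $(X,\Pi)$ can only decrease the expected conditional variance of $U$. By (4) and Lemma A.2, with $\mathcal F$ generated by $(W,\Pi)$,
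$$\mathbb E\|S_\theta\|^2\le n(dJ_\infty+1)-\sum_i\mathbb E\big[v(p_i)\|x_i-c_i\|^2\big], \tag{10}$$
where $p_i=\mathbb P[y_i=1\mid X,W,\Pi,y_{<i}]$ and $c_i=\mathbb E[x_i\mid M,W,x_{>i}]$.

**Step 2: A pointwise distortion bound.** Let $f_i$ and $f_i'$ be the conditional densities of $x_i$ given $(M,x_{>i})$ and given $(M,W,x_{>i})$, both evaluated at $x_i$. Let $\varphi_{c,D}$ be the density of $N(c,DI_d)$, and put $\iota_i=\ln(f_i/\varphi_{0,1}(x_i))$. The chain rule gives
$$\sum_i\mathbb E\iota_i=I(X;M)\le b\ln2,\qquad \sum_i\mathbb E\ln\frac{f_i'}{f_i}=I(X;W\mid M)\le n\ln(Q+1). \tag{11}$$
The densities exist because these mutual informations are finite. The negative part of each logarithm has mean at most one, since the reciprocal likelihood ratio has mean at most one.

Let $D_i\in[0,1]$ be $\exp(-2\iota_i^+/d)$ rounded down to a multiple of $1/Q$. It is a function of $(X,M)$ that does not involve $\theta$. By Jensen's inequality and (11),
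$$\frac1n\sum_i\mathbb ED_i\ge4^{-b/(nd)}-\frac2d-\frac1Q. \tag{12}$$

Put $\Lambda_i=\sum_{j=1}^Q\varphi_{c_i,j/Q}(x_i)/f_i'$, so that $\mathbb E\Lambda_i\le Q$. If $D_i>0$, then $\ln(\varphi_{c_i,D_i}(x_i)/f_i')\le\Lambda_i$. Written out, this says
$$\frac d2\ln\frac1{D_i}-\frac{\|x_i-c_i\|^2}{2D_i}+\frac{\|x_i\|^2}2\le\Lambda_i+\ln\frac{f_i'}{f_i}+\iota_i .$$
Since $\frac d2\ln(1/D_i)\ge\iota_i$, it follows that
$$\|x_i-c_i\|^2\ge dD_i-\big|\|x_i\|^2-d\big|-2\Lambda_i-2\ln^+\frac{f_i'}{f_i}.$$
This also holds when $D_i=0$. By (11), the last three terms have mean $O(\sqrt d)$ on average over $i$. Hence
$$\frac1{nd}\sum_i\mathbb E\big[v(p_i)\|x_i-c_i\|^2\big]\ge\frac1n\sum_i\mathbb E[v(p_i)D_i]-\frac C{\sqrt d}. \tag{13}$$

**Step 3: The privacy constraint.** Let $\bar v(q)$ be the expected posterior variance of a bit with prior mean $q$ after $\varepsilon$-RR. It is the minimum squared error over $[0,1]$-valued predictors. Each such error is affine in $q$ with slope in $[-1,1]$, so $\bar v$ is 1-Lipschitz.

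Suppose $0<W_i<1$. Let $\chi_i$ be the affine function that agrees with $v$ at the two RR posterior means for the prior $W_i$. Let $t_i$ be the distance from $p_i$ to the interval between these two points. Since $v$ is concave and both functions are 1-Lipschitz,
$$v(p_i)\ge\chi_i(p_i)-2t_i .$$
Lemma A.3 gives $\mathbb E[t_i\mid X,W]\le\delta$. Also, $\mathbb E[p_i\mid X,M,W]=W_i$ and $\chi_i(W_i)=\bar v(W_i)$. If $W_i\in\{0,1\}$, then $v(p_i)=\bar v(W_i)=0$. Therefore
$$\mathbb E[v(p_i)D_i]\ge\mathbb E[\bar v(W_i)D_i]-2\delta\ge\mathbb E\big[\bar v(\sigma(x_i^\top\theta))D_i\big]-\frac1Q-2\delta. \tag{14}$$

**Step 4: Averaging over $\theta$.** Let $\Psi(x)$ be the average of $\bar v(\sigma(x^\top\theta))$ over the sphere of radius $r$. This function is $(r/\sqrt d)$-Lipschitz and has Gaussian mean $\mathbb EV$. The Gaussian Poincaré inequality gives $\mathbb E|\Psi(x_i)-\mathbb EV|\le r/\sqrt d$. Thus
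$$\mathbb E[\Psi(x_i)D_i]\ge\mathbb EV\cdot\mathbb ED_i-r/\sqrt d .$$
Average (10), (13) and (14) over $\theta$, and apply (12). We obtain
$$\mathcal I\le nd\Big[J_\infty-4^{-b/(nd)}\,\mathbb EV+2\delta+\frac{C(1+r)}{\sqrt d}\Big].$$
Lemma A.1 and $d-2\le k^2/d\le d$ prove Theorem 3.2. □

## C. Derivation of the estimation error bound

Fix $0<\eta<\min(\varepsilon,1)/2$, with $\eta<\rho$ if $\rho>0$. In this appendix, $c,C>0$ may depend on $\varepsilon,\rho,B,\eta$. Limits are taken as $d,n/d\to\infty$ and are uniform over $\|\theta\|\le B$. Put $N=n-m$ and $\Delta=\theta-\vartheta$.

**Step 1: The quantizers.** The water level used by the algorithm is at least $c$. Indeed, (1) gives $\log_4\lambda\ge\mathbb E\log_4V-\rho'$, and $V\ge e^{-|Z|-\varepsilon}/4$. The rates therefore lie in a fixed finite set.

For a positive rate $R$ in this set, choose $t>0$ with $1-4^{-R}-\eta<t^2<1-4^{-R}$. A spherical cap $\{u:\langle u,u_0\rangle\ge t\}$ has measure $(1-t^2)^{d/2}e^{-o(d)}$. So $2^{\lfloor Rd\rfloor}$ independent uniform codewords hit a given cap with probability tending to one. Some codebook then has $\beta_R\ge t-o(1)$, which proves (3).

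By rotation invariance, $\hat x_i^{(R)}$ is uniform on the sphere of radius $\sqrt{a_Rd}$, and
$$\mathbb E\big[\hat x_i^{(R)}\mid x_i\big]=a_R\,\omega(x_i)\,x_i,\qquad \omega(x)=\sqrt d/\|x\|. \tag{15}$$
Since $\mathbb E\omega^2=d/(d-2)$ and $\mathbb E\omega\ge1$, we have $\mathbb E(\omega-1)^2\le2/(d-2)$.

**Step 2: The pilot and the bit count.** The Jacobian of $\Phi$ is $2\tanh(\varepsilon'/2)\,\mathbb E[\sigma'(x^\top\theta)xx^\top]$, which is at least $cI$ on the ball. Hence $\|\Phi(\theta)-\Phi(\vartheta)\|\ge c\|\Delta\|$, and the definition of $\vartheta$ gives
$$\|\Delta\|\le C\Big\|\frac1m\sum_{i\le m}\tilde y_ix_i-\Phi(\theta)\Big\|.$$
The centered summands are independent, and their norms have fourth moment $O(d^2)$. Expanding the fourth power gives
$$\mathbb E\|\Delta\|^4\le C(d/n)^2. \tag{16}$$

Given $x$, the label laws under $\theta$ and $\vartheta$ differ by at most $|x^\top\Delta|$ in total variation. So $\mathbb E_\theta[R_i\mid\vartheta]\le\rho'+C\|\Delta\|$. If $\rho>0$, the expected number of bits is at most $n\big(d\rho'+Cd\,\mathbb E\|\Delta\|+C\big)$, which is eventually at most $\rho nd$. If $\rho=0$, no bits are sent.

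**Step 3: The added noise.** Triangulate the boundary of $\mathcal K$ using its vertices. Up to null sets, this divides its span into cones. Each cone is generated by at most $d$ linearly independent vectors $\zeta_j\in\{\pm\hat x_i\}$, and on it $\|\sum_jt_j\zeta_j\|_{\mathcal K}=\sum_jt_j$.

Conditional on the cone, $\xi$ is therefore distributed as $\eta^{-1}\sum_jE_j\zeta_j$, with independent standard exponentials $E_j$. Its conditional second moment is
$$\eta^{-2}\Big(\sum_j\|\zeta_j\|^2+\Big\|\sum_j\zeta_j\Big\|^2\Big)\le\eta^{-2}(d^2+\Gamma^2).$$
Here $\Gamma$ is the maximum of $\|\sum_{i\in A}\pm\hat x_i^{(r_i)}\|$ over all sets $A$ with $|A|\le d$, all signs, and all assignments of rates $r_i$.

There are at most $(Cn/d)^d$ such choices. For each fixed choice, the summands are independent and uniform on spheres of radius at most $\sqrt d$. The projection of their sum on a unit vector is thus sub-Gaussian with variance proxy $d$. A union bound over the choices and over a $1/2$-net of size $5^d$ gives $\mathbb E\Gamma^2\le Cd^2\ln(Cn/d)$. Consequently,
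$$\mathbb E\|\xi/N\|^2\le C(d/n)^2\ln(Cn/d)=o(d/n). \tag{17}$$

**Step 4: The mean of the update.** Condition on $\vartheta$. The vectors
$$\psi_i=\hat x_i(y_i-p_i)+x_i\big(p_i-\sigma(x_i^\top\vartheta)\big),\qquad i>m,$$
are i.i.d., and $\widehat\theta=\vartheta+H^{-1}\big(\sum_{i>m}\psi_i+\xi\big)/N$. We drop the index and write $q=\sigma(x^\top\vartheta)$.

Let $u=\vartheta/\|\vartheta\|$, or any unit vector if $\vartheta=0$. The conditional mean of the scalar weight in $H$ depends on $x$ only through $x^\top u$. Thus $u$ is an eigenvector of $H$, and $H$ acts on $u^\perp$ as multiplication by
$$h=\mathbb E_\vartheta\big[a_Rv(p)+(p-q)^2\big]=J_\infty(\|\vartheta\|)-\mathbb E_\vartheta[(1-a_R)v(p)].$$
Identity (21) below gives $H\succeq cI$. By (3), the rounding of $R$ and $v\le1/4$,
$$h\ge J(\|\vartheta\|,\varepsilon',\rho')-\eta. \tag{18}$$

Under $\vartheta$, $p$ is the conditional mean of $y$ given $(x,\tilde y,\hat x)$, and $q$ is the conditional mean of $p$ given $x$. Hence $\mathbb E_\vartheta\psi=0$. Define
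$$\pi(x)=\mathbb E[\psi\mid x,y=1]-\mathbb E[\psi\mid x,y=0].$$
This does not depend on the true parameter. By (15), it equals $x$ times a scalar of absolute value at most $2(1+\omega)$. Writing $y-q=(y-p)+(p-q)$, we find
$$\sigma'(x^\top\vartheta)\,\pi(x)=\mathbb E_\vartheta[\psi\,(y-q)\mid x]=\mathbb E_\vartheta\big[a_R\,\omega\,v(p)+(p-q)^2\mid x\big]\,x .$$
On the other hand,
$$\mathbb E_\theta\psi=\mathbb E\big[(\sigma(x^\top\theta)-q)\,\pi(x)\big].$$
Expand $\sigma$ to first order, with remainder at most $(x^\top\Delta)^2$, and replace $\omega$ by one in the linear term. Testing both errors against a unit vector and applying Cauchy-Schwarz gives
$$\|\mathbb E_\theta\psi-H\Delta\|\le C\big(\|\Delta\|^2+\|\Delta\|/\sqrt d\big). \tag{19}$$

**Step 5: The variance of the update.** Under $\vartheta$, the two terms of $\psi$ are orthogonal in $L^2$, so
$$\mathbb E_\vartheta\|\psi\|^2=\mathbb E_\vartheta\big[d\,a_Rv(p)+\|x\|^2(p-q)^2\big]\le dh+1 .$$
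Changing the parameter to $\theta$ adds at most $2\,\mathbb E\big[|x^\top\Delta|(d+\|x\|^2)\big]\le Cd\|\Delta\|$. Summing over the finitely many rates also gives
$$\mathbb E_\theta\langle\psi,u\rangle^2\le2+2\sum_R\mathbb E\langle\hat x^{(R)},u\rangle^2\le C.$$
Therefore
$$\mathbb E_\theta\|H^{-1}\psi\|^2\le\frac dh+C(1+d\|\Delta\|). \tag{20}$$

**Step 6: Combining the bounds.** Decompose the error as
$$\widehat\theta-\theta=H^{-1}(\mathbb E_\theta\psi-H\Delta)+\frac{H^{-1}}N\sum_{i>m}(\psi_i-\mathbb E_\theta\psi)+\frac{H^{-1}\xi}N .$$
By (16), (17) and (19), the first and last terms have second moment $o(d/n)$. By (20), the middle term has second moment at most $\frac dN(\mathbb E[1/h]+o(1))$.

Now use (18), the bound $h\ge c$, the convergence $\|\Delta\|\to0$ in probability, and Lemma 2.3. For sufficiently small $\eta$,
$$\frac nd\,\mathbb E_\theta\|\widehat\theta-\theta\|^2\le\frac1{(1-\eta)\big(J(\|\theta\|,\varepsilon',\rho')-\eta\big)}+o(1).$$
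The function $J$ is uniformly continuous and bounded away from zero on $[0,B]\times[\varepsilon/2,\varepsilon]\times[0,\rho]$. Choosing $\eta$ small proves the bound in Theorem 4.2.

The non-adaptive version sends at most $\rho nd$ bits by construction. The same argument applies with the single rate $\rho$, and (18) becomes $h\ge J_{\rm na}(\|\vartheta\|,\varepsilon',\rho)-\eta$. □

## D. Derivation of the properties of $J$

Given $Z=z$, the label and its RR report have covariance $2\tau\sigma'(z)$. The report is binary, with variance $1-\tau^2\tanh^2(z/2)\in[4\sigma'(z),1]$. So the variance of the posterior mean is
$$\sigma'(z)-\mathbb E[V\mid Z=z]=\frac{4\tau^2\sigma'(z)^2}{1-\tau^2\tanh^2(z/2)}\in\big[4\tau^2\sigma'(z)^2,\ \tau^2\sigma'(z)\big]. \tag{21}$$

The function $R\mapsto V4^{-R}+\lambda R\ln4$ on $[0,\infty)$ has the unique minimizer $R^*=\log_4^+(V/\lambda)$. Hence
$$\mathbb E\min(V,\lambda)=\min\big\{\mathbb E[V4^{-R}]:\ R\ge0,\ \mathbb ER\le\rho\big\}, \tag{22}$$
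where the minimum is over random variables $R$ and is attained only at $R^*$, up to null sets.

*Part 1.* The variables $V$ for different $(r,\varepsilon)$ can be generated from one Gaussian and one uniform variable, and they then vary continuously in $L^1$. The minimum in (22) is 1-Lipschitz in $V\in L^1$. Rescaling $R$ shows that it is also Lipschitz in $\rho$. This proves the continuity of $J$, and that of $J_{\rm na}$ is immediate. Positivity follows from (21), since both constants are at least $J_\infty-\mathbb EV$.

*Part 2.* The constant $R=\rho$ is feasible in (22), so $J_{\rm na}\le J$. If $r,\rho>0$, then $R^*=0$ with positive probability, so the inequality is strict. We have $J<J_\infty$ because $V,\lambda>0$. The limit follows from $J_{\rm na}\ge J_\infty-4^{-\rho}$.

*Part 3.* By (21) and $V\le1/4$,
$$J=(J_\infty-\mathbb EV)+\mathbb E\big[V(1-4^{-R^*})\big]\le\tau^2J_\infty+\tfrac{\ln4}4\,\rho .$$

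*Part 4.* At $\varepsilon=0$ we have $V=\sigma'(Z)$. Then
$$J=\mathbb E(V-\lambda)^+\ge\lambda\rho\ln4,\qquad J_{\rm na}\le J_\infty\,\rho\ln4\le\frac{\rho\ln4}{r\sqrt{2\pi}}.$$
As $\rho\downarrow0$, the water level tends to $1/4$. Since $\sqrt{2\pi}/4>1/2$, we get $J>(r/2)J_{\rm na}$ for some $\rho>0$. By continuity, this inequality persists for small $\varepsilon>0$. □
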